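# Decided by Shape: On Which Scale Vectors Need Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2026) assign weight decay to a scale vector according to its position. In support, they prove that in a stochastic model of training with one output, an undecayed scale vector and the Hessian sharpness are unbounded. We ask what happens in the same model when the layer has $c$ outputs and $d$ inputs. *First*, for any pattern of shared row and column scales and any choice of decayed coordinates, training has a stationary distribution if and only if a strict form of Hall's marriage condition holds. *Second*, we find the exact growth of the mean squared norm of an undecayed scale vector in a dense layer. One integer decides whether it grows like $t$, $t/\log t$, $\sqrt t$ or $\log t$, or converges. *Third*, the expected sharpness follows the same law. For standard scale vectors its divergence disappears once $c\ge4$. With scale vectors on both sides and decay on the input one, it stays bounded only if $d\ge c+3$. *Finally*, an exact intermediate normalization makes the Gibbs measure of this two-sided design finite at every aspect ratio.

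## 1 Introduction

A normalization layer ends with a learnable scale vector, and implementations disagree on whether to apply weight decay (wd) to it. Wang et al. (2026) propose *individual weight decay* (IWD): decay the scale vectors that feed a linear map, and leave the others undecayed. They also propose *dual placement* (DP), which puts a scale vector on each side of a matrix.

Their analysis of wd uses a stochastic differential equation (SDE) for a layer with a single output. If the weights are decayed and the scale vector $\gamma$ is not, then $\mathbb E\|\gamma_t\|^2$ and the expected sharpness diverge along a sequence of times (their Theorems 2.3 and C.1). The single output is adopted for ease of presentation. No rate is given, and DP is not analyzed under noise.

We show that the number of outputs decides the conclusion. **Our contributions** are the following.

- **A criterion for equilibrium** (Section 2.1). A combinatorial *deficiency* $\delta$ decides whether a stationary distribution exists and which moments stay bounded. Within a broad class of losses, it does not depend on the loss, the noise level or the wd coefficients.
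- **The role of normalization** (Section 2.2). With an exact normalization between the matrix and the output scale, IWD is the smallest choice of decayed vectors that makes the Gibbs measure finite.
- **Exact growth** (Section 3.1). We obtain the asymptotics of undecayed scale vectors, including the leading constants. In the one-output setting of Wang et al. with noise level $q$, we get $\mathbb E\|\gamma_t\|^2\sim 2dqt/\log t$.
- **Sharpness** (Section 3.2). The expected sharpness has the same order of growth, in time average for DP. It is bounded for undecayed standard scale vectors with at least four outputs. It is unbounded for DP with IWD on square and widening layers.

## 2 When Scale Vectors Need Weight Decay

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $y_+=\max(y,0)$. For a measure $\Pi$ we write $\Pi(f)=\int f\,d\Pi$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if the ratio stays between two positive constants. Constants $C$ may depend on the model and the initial point, but not on time.

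### 2.1 A Marriage Condition

**Setting 2.1.** The weights $M=(M_e)$ are indexed by a finite set of entries. A *one-sided* design has effective weights $A_e=M_e\gamma_{j(e)}$. A *two-sided* design has $A_e=a_{i(e)}M_e\,b_{j(e)}$, and then $\gamma=(a,b)$. The index maps $i(\cdot)$ and $j(\cdot)$ are arbitrary. With $\theta=(M,\gamma)$, the loss is $\mathcal L(\theta)=\ell(A)$, where $\ell$ is smooth and, for some $\kappa>0$,
$$\langle A,\nabla\ell(A)\rangle\ge\kappa\|A\|-C.\tag{1}$$
We apply wd $\lambda>0$ to $M$, and wd $\mu>0$ to a proper subset $D$ of the scale coordinates. From any deterministic $\theta_0$, training follows
$$d\theta_t=-\nabla V(\theta_t)\,dt+\sqrt q\,dB_t,\qquad V=\mathcal L+\frac\lambda2\|M\|^2+\frac\mu2\sum_{k\in D}\gamma_k^2,\tag{2}$$
where $q>0$ and $B_t$ is a standard Brownian motion.

Equation (2) is the SDE of Wang et al. Condition (1) holds for their loss $\frac12\|A-W_\star\|^2$. It also holds for every smooth convex loss with a nonempty bounded set of minimizers, and for many nonconvex losses. The index maps allow both shared and branch-specific scale vectors.

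The *Gibbs measure* is $\Pi(d\theta)=e^{-2V/q}d\theta$. When it is finite, $\bar\Pi$ denotes its normalization. Our question is:

> *Which scale coordinates can be left undecayed?*

**The deficiency.** Let $T$ be a set of scale coordinates on one side. In a one-sided design, its set of *partners* $N(T)$ consists of the entries that $T$ scales. In a two-sided design, $N(T)$ consists of the coordinates on the other side that share an entry with $T$. Define
$$\delta=\max\{\,|T|-|N(T)|:\ T\neq\emptyset\text{ is undecayed and lies on one side}\,\}.$$
Thus $\delta\le0$ is the marriage condition of Hall (1935) for the undecayed coordinates.

**Theorem 2.2 (Criterion for equilibrium).** *In Setting 2.1, a stationary distribution exists if and only if $\delta<0$. For $p>0$, the moment $\mathbb E\|\gamma_t\|^p$ has a finite limit if $p<-\delta$ and tends to infinity otherwise.*

For a dense $c\times d$ matrix, the theorem gives the following table.

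| Design | Undecayed | $\delta$ | Stationary distribution | Bounded second moment |
|---|---|---|---|---|
| Standard, $M\operatorname{diag}(\gamma)$ | $\gamma$ | $1-c$ | $c\ge2$ | $c\ge4$ |
| After-placement, $\operatorname{diag}(\gamma)M$ | $\gamma$ | $1-d$ | $d\ge2$ | $d\ge4$ |
| DP, $\operatorname{diag}(a)M\operatorname{diag}(b)$ | $a$ (IWD) | $c-d$ | $d>c$ | $d\ge c+3$ |
| DP | $b$ | $d-c$ | $c>d$ | $c\ge d+3$ |
| DP | $a$ and $b$ | $\lvert c-d\rvert$ | never | never |

The theorem also covers partial decay. On a square DP layer of any width at least three, the second moment is bounded exactly when at least three coordinates of each scale vector are decayed.

**Key mechanism.** If the coordinates in $T$ grow to size $r$, their partners can shrink to size $1/r$ and keep $A$ bounded. Weight decay does not resist shrinking. This region has volume of order $r^{|T|-|N(T)|}$, so escape is unlikely exactly when more coordinates must shrink than grow.

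A standard scale coordinate must shrink a whole column. For the squared loss, its Gibbs density is proportional to
$$(\lambda+\gamma_j^2)^{-c/2}\exp\Big(-\frac{\lambda\|(W_\star)_{:j}\|^2}{q(\lambda+\gamma_j^2)}\Big).$$
DP opens a cheaper route, since all $c$ output scales can grow while only $d$ input scales shrink. The proof is in Appendix B.2.

### 2.2 Dual Normalized Placement

Wang et al. ultimately combine IWD with *dual normalized placement* (DNP), which normalizes before applying the output scale. Let $z$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and set
$$G=M\operatorname{diag}(b),\qquad \xi=\frac{Gz}{\sqrt{\varepsilon+\|Gz\|^2/c}},\qquad \mathcal L=\tfrac12\mathbb E_z\|a\odot\xi-W_\star z\|^2.$$
Define $V$ and $\Pi$ as before, with each scale vector either fully decayed or undecayed.

**Proposition 2.3 (Gibbs measure of DNP).** *Let $d\ge2$.*

- *If $\varepsilon=0$, then for every $c$, $\Pi$ is finite if and only if $b$ is decayed.*
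- *If $\varepsilon>0$, then under IWD, $\Pi$ is finite if and only if $c<d$.*

**Key mechanism.** Exact normalization ignores the size of $b$, so shrinking $b$ cannot offset a growing $a$. A positive $\varepsilon$ makes the layer nearly linear for very small $b$, which reopens the route available to DP. The proof is in Appendix B.3.

## 3 Growth of Undecayed Scale Vectors

### 3.1 Exact Asymptotics

We consider two dense $c\times d$ layers. Each has an undecayed part $u$ and a partner $v$ with wd coefficient $\omega$.

- **(S) Standard placement with $\gamma$ undecayed.** Fix a column $j$, and put $u=\gamma_j$, $v=M_{:j}$, $\omega=\lambda$. If $c=1$, we assume that $\ell$ is a sum of functions of single entries, as the squared loss is.
- **(D) DP with IWD and $c,d\ge2$.** Put $u=a$, $v=b$, $\omega=\mu$.

In both cases $\delta=\dim u-\dim v$. Transposition gives the corresponding results for after-placement and for DP with only $b$ undecayed.

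**Theorem 3.1 (Growth law).** *Consider (S) or (D). If $\delta<0$, the limit $K=\lim_{r\to\infty}r^{-\delta}\,\bar\Pi(\|u\|>r)$ exists in $(0,\infty)$. As $t\to\infty$,*
$$\mathbb E\|u_t\|^2\sim\begin{cases}\delta qt,&\delta\ge1,\\ 2qt/\log t,&\delta=0,\\ K\sqrt{8qt/\pi},&\delta=-1,\\ K\log t,&\delta=-2,\\ \bar\Pi(\|u\|^2)<\infty,&\delta\le-3,\end{cases}\qquad\qquad \mathbb E\|v_t\|^2\to\frac{q\,(-\delta)_+}{2\omega}.$$

For $\delta\ge0$, the leading term involves neither the loss nor the wd coefficients. In particular, stronger decay on $b$ does not reduce the asymptotic growth of $a$. Under (D), the shape of a square attention projection gives $\delta=0$, and that of a Llama up-projection gives $\delta\approx5d/3$.

**Key mechanism.** The loss is invariant under $(u,v)\mapsto(su,v/s)$, so $\langle u,\nabla_u\mathcal L\rangle=\langle v,\nabla_v\mathcal L\rangle$. Let $\mathcal G=\frac q2\Delta-\nabla V\cdot\nabla$ be the generator of (2), and let $Q=\|u\|^2-\|v\|^2$. Then $\mathcal GQ=\delta q+2\omega\|v\|^2$ and $\|\nabla Q\|^2=4(Q+2\|v\|^2)$. Hence, for smooth $\phi$,
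$$\mathcal G\phi(Q)=2qQ\phi''(Q)+\delta q\,\phi'(Q)+\|v\|^2\big(2\omega\phi'(Q)+4q\phi''(Q)\big).\tag{3}$$

The first two terms generate a squared Bessel process of dimension $\delta$, run at speed $q$. The last term is not a function of $Q$, and for $\delta\le0$ it is the only source of growth. We choose time-dependent test functions that cancel the Bessel part, and we control the remainder through the Gibbs measure. This requires no mixing rate for the other coordinates and no small-noise limit. The proof is in Appendix C.2.

### 3.2 Hessian Sharpness

**Theorem 3.2 (Growth of sharpness).** *Let $\ell(A)=\frac12\|A-W_\star\|^2$. Let $\mathcal S_t$ be the largest eigenvalue, the trace or the Frobenius norm of $\nabla^2\mathcal L(\theta_t)$. The following hold for large $t$.*

- *In case (S), $\mathbb E\mathcal S_t\asymp\mathbb E\|u_t\|^2$.*
- *In case (D) with $d\ge4$, $\mathbb E\mathcal S_t\le C\,\mathbb E\|u_t\|^2$ and $\frac1t\int_0^t\mathbb E\mathcal S_s\,ds\asymp\mathbb E\|u_t\|^2$.*

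The proof is in Appendix C.3. The divergence found by Wang et al. at $c=1$ therefore persists for $c=2,3$ and fails for every $c\ge4$. This does not contradict their experiments, in which decaying input scales helps. It shows that, at realistic widths, their model does not explain the benefit through diverging sharpness.

> **Takeaway.** *An undecayed scale vector settles when it is outnumbered by the parameters that must shrink for it to grow.*

## 4 Conclusion

In the SDE model of Wang et al., one integer determined by the shape of the layer decides whether undecayed scale vectors reach equilibrium and, in dense layers, how fast they grow. Our results are long-time statements for one layer with isotropic noise and a loss satisfying (1). We make no claim about Adam or state-dependent noise, and we report no experiments. For DNP we determine only whether the Gibbs measure is finite. Growth rates for DNP and for general sharing patterns remain open.

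## References

- N. Bingham, C. Goldie, J. Teugels (1987). *Regular Variation*. Cambridge University Press.
- A. Dechant, E. Lutz, E. Barkai, D. Kessler (2011). Solution of the Fokker–Planck equation with a logarithmic potential. arXiv:1107.0884.
- S. Du, W. Hu, J. Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- A. Gelman (2006). Prior distributions for variance parameters in hierarchical models. *Bayesian Analysis*.
- A. Göing-Jaeschke, M. Yor (2003). A survey and some generalizations of Bessel processes. *Bernoulli*.
- A. Grigor'yan (2009). *Heat Kernel and Analysis on Manifolds*. AMS.
- P. Hall (1935). On representatives of subsets. *J. London Math. Soc.*
- D. Kessler, E. Barkai (2010). Infinite invariant densities for anomalous diffusion in optical lattices and other logarithmic potentials. arXiv:1005.4737.
- M. Larsson (2026). Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840.
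- L. Nilsson, M. Passare (2013). Mellin transforms of multivariate rational functions. *J. Geom. Anal.*
- V. Portilheiro, S. Liebana, A. Saxe, P. Orbanz (2026). Renormalized entropy from symmetries: simplicity bias and neural heat death. arXiv:2611.27889.
- M. Velikanov et al. (2026). Learnable multipliers: freeing the scale of language model matrix layers. arXiv:2601.04890.
- M. Wang, S. Zhu, Y. Fang, B. Li, K. Shen, S. Zhong (2026). Negligible in size, significant in effect: on scale vectors in large language models. arXiv:2605.26895.
- L. Ziyin, M. Wang, H. Li, L. Wu (2024). Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193.

## Appendix A Related Works

**Weight decay for scale vectors.** The closest result is the one-output theorem of Wang et al. (2026), whose proof already uses $\gamma_j^2-M_j^2$. Velikanov et al. (2026) observe that undecayed row and column multipliers drift along symmetries, and they control the drift with a small wd. They suggest that multipliers otherwise avoid noise-driven growth because their gradients average out noise. The confinement in Theorem 2.2 holds even when every coordinate receives the same noise.

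**Symmetry and noise.** Gradient flow conserves differences of squared norms (Du et al., 2018). Ziyin et al. (2024) study their drift under minibatch noise and a common wd. Portilheiro et al. (2026) study Langevin training as a common wd tends to zero, and the difference between a neuron's in-degree and out-degree appears in their volume element. Larsson (2026) derives candidate dynamics on the zero set of a steep potential, including Bessel processes in examples. We treat selective wd at fixed noise, where equilibrium can exist or fail, and we prove moment asymptotics.

**Logarithmic potentials.** Anomalous second-moment growth is known for one-dimensional diffusion in a logarithmic potential (Kessler and Barkai, 2010; Dechant et al., 2011). That theory suggests the exponents in Theorem 3.1. Our contribution is to identify the effective dimension and to prove the law for the full system, in which $Q$ satisfies no closed equation. Our test functions come from the classical duality between Bessel dimensions $\delta$ and $4-\delta$ (see Göing-Jaeschke and Yor, 2003).

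**Convergence of scale integrals.** The one-sided count parallels the fact that a flat prior on a group-level scale gives a proper posterior when there are enough groups (see Gelman, 2006). The two-sided integral is of the type governed by Newton polytopes (Nilsson and Passare, 2013). We reduce its convergence directly to Hall's condition.

## Appendix B Proofs in Section 2

### B.1 Three Lemmas

A *block* is $M$ or one whole scale vector.

**Lemma B.1 (Moments).** *The solution of (2) does not explode, and its polynomial moments are bounded on bounded time intervals. There is $\alpha>0$ such that $\sup_t\mathbb E e^{\alpha\|y_t\|^2}<\infty$ for every fully decayed block $y$.*

*Proof.* $A$ is linear in each block $y$, so $\langle y,\nabla_y\mathcal L\rangle=\langle A,\nabla\ell\rangle\ge-C$. Therefore
$$\mathcal G\|y\|^2\le C-2\omega_y\|y\|^2,\tag{4}$$
where $\omega_y\ge0$ is the smallest wd coefficient in the block. Summing over blocks gives $\mathcal G\|\theta\|^{2k}\le C_k\|\theta\|^{2k-2}$ for integers $k\ge1$. For $0<\alpha<\omega_y/q$,
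$$\mathcal Ge^{\alpha\|y\|^2}\le\alpha e^{\alpha\|y\|^2}\big(C-2(\omega_y-q\alpha)\|y\|^2\big)\le C'-e^{\alpha\|y\|^2}.$$
Itô's formula, localization and Fatou's lemma give the claims. ∎

In particular, Itô integrals with integrands of polynomial growth have mean zero.

**Lemma B.2 (Comparison with the Gibbs measure).** *Let $f\in L^1(\Pi)$. For $t\ge1$ we have $\mathbb E|f(\theta_t)|\le C\,\Pi(|f|)$, with $C$ independent of $f$. As $t\to\infty$, $\mathbb Ef(\theta_t)$ tends to $\bar\Pi(f)$ if $\Pi$ is finite, and to $0$ otherwise.*

*Proof.* We use standard facts on weighted manifolds (Grigor'yan, 2009, Chapters 4 and 7). The semigroup $P_t$ of (2) has a smooth symmetric kernel $k_t(x,y)$ with respect to $\Pi$. On $L^2(\Pi)$, it is the self-adjoint semigroup of the form $\frac q2\Pi(\|\nabla f\|^2)$. Put $h_t=k_t(\theta_0,\cdot)$.

We first show that $h_1$ is bounded. Let $\mathcal B$ and $\mathcal B'$ be the closed balls around $\theta_0$ of radii $1$ and $1/2$. For $x\in\mathcal B'$, extend $k_s(x,y)$ by zero to $s\le0$. In the variables $(s,y)$, it solves $\partial_sk=\mathcal Gk$ weakly on $\mathbb R\times(\mathcal B')^c$, and its $\Pi$-integral in $y$ is at most one. Interior parabolic estimates give
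$$k_s(x,y)\le C_0\qquad\text{for }s\le1,\ x\in\mathcal B',\ y\in\partial\mathcal B.$$

Now start the process at $y\notin\mathcal B$. The strong Markov property at the hitting time of $\mathcal B$ gives $\mathbb P_y(\theta_1\in E)\le C_0\Pi(E)$ for Borel sets $E\subset\mathcal B'$. By continuity and symmetry, $h_1(y)\le C_0$. On $\mathcal B$, the function $h_1$ is bounded by continuity.

Since $h_t=P_{t-1}h_1$, we have $\|h_t\|_\infty\le\|h_1\|_\infty$ for $t\ge1$, which proves the first claim. Also $h_1\in L^1\cap L^\infty\subset L^2$. By the spectral theorem, $h_t$ converges in $L^2$ to the projection of $h_1$ onto the functions of zero energy. These functions are constant, so the limit is $1/\Pi(1)$, read as $0$ if $\Pi$ is infinite. This proves the second claim for $f\in L^1\cap L^2$, and the first claim extends it to $L^1$. ∎

**Lemma B.3 (Integrating out the weights).** *Write $A_e=s_eM_e$. Under $\Pi$, the marginal density of $\gamma$ is*
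$$\asymp\ \prod_{k\in D}e^{-\mu\gamma_k^2/q}\prod_e(1+|s_e|)^{-1}.$$
*Inserting $M_e^2$ in the integral multiplies the upper bound by $(1+|s_e|)^{-2}$.*

*Proof.* By (1), the radial derivative of $\ell$ is at least $\kappa/2$ outside a ball. Hence $e^{-2\ell/q}\le C\prod_ee^{-\kappa'|A_e|}$ for some $\kappa'>0$. The upper bounds follow from
$$\int m^{2k}e^{-\kappa'|sm|-\lambda m^2/q}\,dm\le C(1+|s|)^{-1-2k},\qquad k=0,1.$$
For the lower bound, restrict to $|M_e|\le(1+|s_e|)^{-1}$ for all $e$. On this set both $A$ and $M$ are bounded. ∎

### B.2 Proof of Theorem 2.2

*Step I: reduction to an integral.* It suffices to prove that, for $p\ge0$,
$$\Pi\big((1+\|\gamma\|)^p\big)<\infty\iff p+\delta<0.\tag{5}$$
Indeed, if $\Pi$ is finite, then $\bar\Pi$ is stationary. Lemma B.2 gives $\mathbb E\|\gamma_t\|^p\to\bar\Pi(\|\gamma\|^p)$, by truncation when the limit is infinite.

If $\Pi$ is infinite, Lemmas B.2 and B.3 give $\mathbb P(\|\gamma_t\|\le r)\to0$ for every $r$ and every initial point. All moments then diverge, and dominated convergence excludes a stationary distribution.

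*Step II: one-sided designs.* If coordinate $j$ scales $n_j$ entries, the expression in Lemma B.3 is a product in which an undecayed coordinate contributes $(1+|\gamma_j|)^{-n_j}$. The integral is finite exactly when $p<n_j-1$ for all undecayed $j$. Since $|T|-|N(T)|=\sum_{j\in T}(1-n_j)$, this is (5).

*Step III: two-sided designs, divergence.* Put $x_k=\log|\gamma_k|$. By Lemma B.3, the integral in (5) is comparable to
$$\int e^{\Phi(x)}\prod_{k\in D}\exp(-\mu e^{2x_k}/q)\,dx,\qquad \Phi(x)=p\max_k(x_k)_++\sum_kx_k-\sum_e(x_{i(e)}+x_{j(e)})_+.$$
Let $T$ attain $\delta$. Consider the disjoint open unit cubes centered at $m(\mathbf 1_T-\mathbf 1_{N(T)})$, for $m\in\mathbb N$. On the $m$-th cube, every sum $x_{i(e)}+x_{j(e)}$ and every decayed coordinate is at most $1$. The integrand is therefore at least $C^{-1}e^{(p+\delta)m}$ there. The integral diverges if $p+\delta\ge0$.

*Step IV: two-sided designs, convergence.* Let $p+\delta<0$, and first suppose that $x_k\le0$ on $D$. For $\tau>0$ put
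$$T_\tau=\{k:x_k>\tau\},\qquad S_\tau=\{k:x_k\le-\tau\}.$$
The set $T_\tau$ is undecayed. Checking the signs of $x_i$ and $x_j$ gives
$$(x_i+x_j)_+=\int_0^\infty\big(\mathbf 1\{i\in T_\tau,\,j\notin S_\tau\}+\mathbf 1\{j\in T_\tau,\,i\notin S_\tau\}\big)\,d\tau.$$
Let $n_\tau$ be the sum of this integrand over all entries. Then
$$\Phi(x)=\int_0^\infty\big(p\,\mathbf 1\{T_\tau\ne\emptyset\}+|T_\tau|-|S_\tau|-n_\tau\big)\,d\tau.$$

Each partner of $T_\tau$ either lies in $S_\tau$ or contributes its own term to $n_\tau$. The two sides of $T_\tau$ have disjoint partner sets, and $\delta<0$. The integrand is thus at most $p+\delta$ when $T_\tau\ne\emptyset$. It is at most $-1$ when $T_\tau=\emptyset\ne S_\tau$. Hence $\Phi(x)\le-\zeta\|x\|_\infty$, where $\zeta=\min(1,-p-\delta)>0$.

For general $x$, replace $x_k$ by $\min(x_k,0)$ on $D$. Since $\Phi$ is Lipschitz,
$$\Phi(x)\le-\zeta\|x\|_\infty+C\sum_{k\in D}(x_k)_+.$$
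The factors $\exp(-\mu e^{2x_k}/q)$ absorb the last term, so the integral converges. ∎

### B.3 Proof of Proposition 2.3

If $\varepsilon=0$ and $b$ is undecayed, the density of $\Pi$ is invariant under $b\mapsto2b$, so its mass is infinite. Decaying $a$ only lowers the density. It therefore remains to treat IWD.

The loss is a sum of quadratics in the $a_i$. The $i$-th has second derivative $\sigma_i^2=\mathbb E_z\xi_i^2$ and minimum in $[0,\|W_\star\|^2/2]$. Integrating out $a$ gives
$$\Pi(1)\asymp\mathbb E_{M,b}\prod_{i=1}^c\sigma_i^{-1},$$
where $M$ and $b$ are independent centered isotropic Gaussians.

For $\varepsilon>0$ we have $\sigma_i\le\|M\|\|b\|/\sqrt\varepsilon$. The mass is then infinite when $c\ge d$, because $\|b\|^{-c}$ is not integrable at the origin.

For an upper bound with any $\varepsilon\ge0$, Cauchy–Schwarz gives
$$(\mathbb E_z|G_{i:}z|)^2\le\sigma_i^2\,(\varepsilon+\|G\|^2/c).$$
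By rotation invariance, $\mathbb E_z|G_{i:}z|$ is a constant multiple of $\|G_{i:}\|$. Let $b_j$ be a coordinate of largest modulus, let $k\ne j$, and put $\eta=1/(2c)$. Since $\|G_{i:}\|\ge|M_{ij}b_j|^{1-\eta}|M_{ik}b_k|^\eta$,
$$\prod_i\sigma_i^{-1}\le C\Big(\frac{\sqrt\varepsilon}{\|b\|}+\|M\|\Big)^c\,\Big|\frac{b_j}{b_k}\Big|^{1/2}\prod_i|M_{ij}|^{\eta-1}|M_{ik}|^{-\eta}.$$
The negative powers in the product involve distinct entries and have exponents above $-1$. The mean over $M$ is therefore at most
$$C\big(1+\varepsilon^{c/2}\|b\|^{-c}\big)\sum_k\big(\|b\|/|b_k|\big)^{1/2}.$$
The sum depends only on the direction of $b$ and is integrable over the sphere. Hence the mass is finite if $\varepsilon=0$ or $c<d$. ∎

## Appendix C Proofs in Section 3

In case (S) with $c=1$, the columns evolve independently, and each satisfies (1). In Appendices C.1 and C.2 we therefore take $d=1$ in that case.

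### C.1 Estimates for the Gibbs Measure

**Lemma C.1.** *In cases (S) and (D), the following hold.*

1. *For $r\ge1$, $\Pi(\|u\|\le r)<\infty$ and $\Pi(r\le\|u\|\le2r)\asymp r^\delta$.*
2. *If $\delta\le0$, then $\Pi\big(\|v\|^2(1+\|u\|)^{1/2-\delta}\big)<\infty$.*
3. *If $\delta>0$, then $\Pi(\|v\|>\zeta)<\infty$ for every $\zeta>0$.*

*Proof.* In (S) we have $\delta\le0$, and the other columns contribute a finite factor. By Lemma B.3, the density of $u$ is $\asymp(1+|u|)^{-c}$, which gives (1). The integral in (2) is at most $C\int(1+|u|)^{-5/2}du$.

In (D), let $r_1\ge\dots\ge r_c\ge1$ be the numbers $1+|a_i|$ in decreasing order. Define
$$g_k(a)=\int y^ke^{-\mu y^2/q}\prod_i(1+|a_iy|)^{-1}dy,\qquad k=0,2.$$
By Lemma B.3, the density of $a$ is $\asymp g_0^d$. With $\|b\|^2$ inserted, it is $\asymp g_0^{d-1}g_2$.

Restricting to $|y|\le1/r_1$ gives $g_0\ge C^{-1}/r_1$. For upper bounds, keep only the two largest $|a_i|$ and use
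$$(1+|a_iy|)(1+|y|)\ge1+(1+|a_i|)|y|.$$
The Gaussian factor absorbs $(1+|y|)^2$. With $\eta=1/(4d)$, we obtain
$$g_0\le C\int_0^\infty\frac{dy}{(r_1y)^{1-\eta}(1+r_2y)}\le\frac C{r_1}\Big(\frac{r_1}{r_2}\Big)^\eta,\qquad g_2\le\frac C{r_1r_2}.$$

Integrating over $r_3,\dots,r_c$ contributes at most $r_2^{c-2}\le r_1^{c-2}$. The density of $r_1$ is thus at most
$$Cr_1^{1/4-d}\int_1^{r_1}r_2^{c-9/4}dr_2\le Cr_1^{c-d-1}.$$
Together with the lower bound on $g_0$, this proves (1).

For (2), the integrand is at most $Cr_1^{3/4-c}r_2^{-5/4}$. The integral is therefore at most $C\int_1^\infty\!\int_1^\infty(r_1r_2)^{-5/4}dr_1dr_2$.

For (3), some coordinate satisfies $|b_j|>\zeta/\sqrt d$, and its integral is at most $C\prod_ir_i^{-1}$. The other coordinates contribute $g_0^{d-1}\le Cr_1^{-1/2}\le C\prod_ir_i^{-1/(2c)}$. The product is integrable. ∎

### C.2 Proof of Theorem 3.1

We use Karamata's Tauberian theorem in the following form (Bingham et al., 1987, Theorem 1.7.1). Let $U$ be the distribution function of a measure on $[0,\infty)$, and let $h$ be slowly varying. If $\int e^{-y/R}dU(y)\sim R\,h(R)$ as $R\to\infty$, then $U(y)\sim y\,h(y)$.

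Put $w(s)=2\omega\,\mathbb E\|v_s\|^2$, which is bounded by Lemma B.1. By (3),
$$\mathbb E\|u_t\|^2=\delta qt+\int_0^tw(s)\,ds+O(1).\tag{6}$$
For given $t$ and $R\ge1$, we write $\rho_s=R+2q(t-s)$.

*Step I: the case $\delta\ge1$.* Here $\Pi$ is infinite. Lemmas C.1(3) and B.2 give $v_t\to0$ in probability. The exponential moment in Lemma B.1 then gives $w(t)\to0$, and (6) proves the claim.

*Step II: the case $\delta=0$.* Again $\Pi$ is infinite. By Lemmas C.1 and B.2, $\|u_t\|\to\infty$ in probability and $w(t)\to0$.

Fix $R\ge\max(1,8/\alpha)$ and apply Itô's formula to $e^{-Q_s/\rho_s}$. This function is at most $e^{\|v_s\|^2/R}$, so the stochastic integral has mean zero by Lemma B.1. The time derivative cancels the first term of (3), leaving
$$e^{-Q_0/\rho_0}-\mathbb Ee^{-Q_t/R}=\int_0^t\Big(\frac{2\omega}{\rho_s}-\frac{4q}{\rho_s^2}\Big)\mathbb E\big[\|v_s\|^2e^{-Q_s/\rho_s}\big]ds.$$
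The left side tends to $1$, because $\mathbb Ee^{-Q_t/R}\le C(\mathbb Ee^{-2\|u_t\|^2/R})^{1/2}\to0$.

Since $|e^{-x}-1|\le|x|^{1/4}e^{(-x)_+}$, the integrand on the right differs from $w(s)/\rho_s$ by at most $C\rho_s^{-5/4}\beta(s)$, where
$$\beta(s)=\mathbb E\big[\|v_s\|^2\|u_s\|^{1/2}\big]+\mathbb E\big[\|v_s\|^2e^{2\|v_s\|^2/R}\big].$$
The function $\beta$ is bounded and tends to zero. For the first term this follows from Lemmas B.1, B.2 and C.1(2). The second term is at most $Cw(s)^{1/2}$ by Cauchy–Schwarz.

The kernel $(R+2qs)^{-5/4}$ is integrable, so the total error tends to zero. Therefore
$$\int_0^t\frac{w(s)}{R+2q(t-s)}\,ds\to1.$$
The Laplace transform of this convolution is asymptotic to $1/z$ as $z\downarrow0$. That of $(R+2qs)^{-1}$ is asymptotic to $\log(1/z)/(2q)$. Hence
$$\int_0^\infty e^{-zs}w(s)\,ds\sim\frac{2q}{z\log(1/z)}.$$
Karamata's theorem gives $\int_0^tw\sim2qt/\log t$, and (6) proves the claim.

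*Step III: a truncated moment for $\delta<0$.* Let $\nu=1-\delta/2>1$. Choose a smooth $H$ with $0\le H(y)\le y_+^\nu$ and $H(y)=y^\nu$ for $y\ge1$. Put $\phi_\rho(y)=H(y)e^{-y/\rho}$. Itô's formula for $(R/\rho_s)^{\nu+1}\phi_{\rho_s}(Q_s)$ and (3) give, uniformly in $t$ and $R$,
$$\mathbb E\phi_R(Q_t)=O(1)+\int_0^t(R/\rho_s)^{\nu+1}\,\mathbb Ef_{\rho_s}(\theta_s)\,ds,$$
where
$$f_\rho=\chi_\rho(Q)+\|v\|^2\big(2\omega\phi_\rho'(Q)+4q\phi_\rho''(Q)\big),$$
$$\chi_\rho(y)=2qy\phi_\rho''+\delta q\phi_\rho'+2q\Big(\frac{\nu+1}\rho-\frac y{\rho^2}\Big)\phi_\rho.$$

For $y\ge1$, direct differentiation gives
$$\chi_\rho=q(2\nu-2+\delta)\Big(\frac\nu y-\frac1\rho\Big)\phi_\rho=0.$$
Thus $\chi_\rho$ is supported in $[0,1]$ and bounded uniformly in $\rho\ge1$. Since $x^ke^{-x}$ is bounded on $[0,\infty)$, we also have $|\phi_\rho'|+|\phi_\rho''|\le C(1+y_+)^{\nu-1}$, uniformly in $\rho\ge1$. Consequently
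$$|f_\rho|\le C+C\|v\|^2(1+\|u\|)^{-\delta},$$
and the right side is $\Pi$-integrable by Lemma C.1.

As $\rho\to\infty$, $f_\rho$ converges to $\mathcal GH(Q)$ pointwise, and hence in $L^1(\Pi)$. By Lemmas B.1 and B.2, $\mathbb Ef_\rho(\theta_s)$ is uniformly bounded and tends to $J:=\bar\Pi(\mathcal GH(Q))$ as $\min(s,\rho)\to\infty$. Define
$$I(t,R)=\int_0^t(R/\rho_s)^{\nu+1}ds=\frac R{2q\nu}\Big(1-(1+2qt/R)^{-\nu}\Big)\asymp\min(t,R).$$
We have $\rho_s\ge R$, and any fixed initial time interval contributes $O(1)$. Therefore
$$\mathbb E\phi_R(Q_t)=(J+o(1))\,I(t,R)\qquad\text{as }\min(t,R)\to\infty.\tag{7}$$

*Step IV: the stationary tail.* Each $\phi_R$ is bounded. Letting $t\to\infty$ in (7) gives
$$\bar\Pi(\phi_R(Q))=(J+o(1))\frac{R}{2q\nu}.$$
Lemmas B.1 and B.2 and truncation give $\bar\Pi(e^{\alpha\|v\|^2})<\infty$. With Lemma C.1(1), this yields $\bar\Pi(R/2\le Q\le4R)\ge C^{-1}R^{\delta/2}$ for large $R$. Hence $\bar\Pi(\phi_R(Q))\ge C^{-1}R$, and so $J>0$.

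Karamata's theorem now gives $U(y):=\bar\Pi(H(Q)\mathbf 1\{Q\le y\})\sim Jy/(2q\nu)$. Integration by parts gives
$$\bar\Pi(Q>y)=\int_y^\infty x^{-\nu}dU(x)\sim Ky^{\delta/2},\qquad K=\frac J{2q\nu(\nu-1)}.$$
The same asymptotics hold for $\|u\|^2$, because
$$\{Q>y\}\subset\{\|u\|^2>y\}\subset\{Q>y-\sqrt y\}\cup\{\|v\|^2>\sqrt y\}.$$
This proves that $K$ exists as stated. If $\delta\le-3$, then $\bar\Pi(\|u\|^2)<\infty$, and Lemma B.2 gives the limit of $\mathbb E\|u_t\|^2$.

*Step V: the cases $\delta=-1$ and $\delta=-2$.* For $y>0$,
$$\int_0^\infty R^{-\nu}\phi_R(y)\,dR=\Gamma(\nu-1)H(y)y^{1-\nu}.$$
The integrand is uniformly bounded, and $|H(y)y^{1-\nu}-y|\le1$. Also $0\le\|u\|^2-Q_+\le\|v\|^2$. Thus, for every fixed $R_0\ge1$,
$$\Gamma(\nu-1)\,\mathbb E\|u_t\|^2=\int_{R_0}^\infty R^{-\nu}\,\mathbb E\phi_R(Q_t)\,dR+O(1).$$

Substituting $x=2qt/R$ gives, as $t\to\infty$,
$$\int_{R_0}^\infty R^{-\nu}I(t,R)\,dR\sim\begin{cases}\dfrac{\log t}{4q},&\nu=2,\\[2mm] \dfrac{\sqrt{2qt}}{3q}\displaystyle\int_0^\infty\frac{1-(1+x)^{-3/2}}{x^{3/2}}\,dx,&\nu=\frac32.\end{cases}$$
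By parts, the last integral equals $3\,\mathrm B(\frac12,2)=4$. Now apply (7), let $t\to\infty$, and then let $R_0\to\infty$.

For $\nu=2$ we have $J=4qK$, which gives $K\log t$. For $\nu=\frac32$ we have $J=\frac32qK$ and $\Gamma(\frac12)=\sqrt\pi$, which gives $K\sqrt{8qt/\pi}$.

*Step VI: the partner.* Steps I and II show that $w(t)\to0$ when $\delta\ge0$. When $\delta<0$, $w(t)$ converges by Lemma B.2, and we have shown that $\mathbb E\|u_t\|^2=o(t)$. By (6), the limit of $w$ is $-\delta q$. ∎

### C.3 Proof of Theorem 3.2

Let $n=\dim\theta$. The trace of the Hessian is nonnegative in both cases, so
$$n^{-1}\operatorname{Tr}\nabla^2\mathcal L\le\mathcal S\le n\|\nabla^2\mathcal L\|.$$

*Step I: standard placement.* The trace equals $c\|\gamma\|^2+\|M\|^2$. The Hessian entries are polynomials of degree at most two, so $\|\nabla^2\mathcal L\|\le C(1+\|\gamma\|^2+\|M\|^2)$. Lemma B.1 and Theorem 3.1, applied to each column, give the claim.

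*Step II: upper bound for DP.* Each Hessian entry has degree at most two in $a$ and at most four in $(b,M)$. Hence
$$\|\nabla^2\mathcal L\|\le C(1+\|a\|^2)Y,\qquad Y=(1+\|b\|^2+\|M\|^2)^2.$$
By (4), $\mathcal G\|a\|^2\le C$ and $\mathcal GY\le C-\zeta Y$ for some $\zeta>0$. The two functions depend on disjoint variables, so
$$\mathcal G(\|a\|^2Y)\le CY+C\|a\|^2-\zeta\|a\|^2Y.$$
Apply Itô's formula to $e^{\zeta t}\|a_t\|^2Y_t$ and localize. Since $\mathbb EY_t$ is bounded,
$$\mathbb E[\|a_t\|^2Y_t]\le C\Big(1+\sup_{s\le t}\mathbb E\|a_s\|^2\Big).$$
By Theorem 3.1, the right side is at most $C\,\mathbb E\|a_t\|^2$ for large $t$. This gives the upper bound, both pointwise and in time average.

*Step III: lower bound for DP.* We have
$$\operatorname{Tr}\nabla^2\mathcal L=\|a\|^2\|b\|^2+\sum_{i,j}M_{ij}^2(a_i^2+b_j^2)\ge\sum_ia_i^2\|M_{i:}\|^2.$$
Each row has its own rescaling symmetry. Thus (3) holds for $Q_i=a_i^2-\|M_{i:}\|^2$, with $1-d$ in place of $\delta$ and $\lambda$ in place of $\omega$. Taking $\phi(y)=y^2/2$ gives
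$$\mathcal G(Q_i^2/2)\le-(d-3)q\,a_i^2+2\lambda\,a_i^2\|M_{i:}\|^2+(d+1)q\|M_{i:}\|^2.$$
Sum over $i$, integrate in time, and use $Q_i^2\ge0$ and Lemma B.1. We obtain
$$\frac1t\int_0^t\mathbb E\operatorname{Tr}\nabla^2\mathcal L(\theta_s)\,ds\ge\frac{(d-3)q}{2\lambda}\cdot\frac1t\int_0^t\mathbb E\|a_s\|^2ds-C.$$
For $\delta\ge-2$, the right side is $\asymp\mathbb E\|a_t\|^2$ by Theorem 3.1. For $\delta\le-3$, only a positive constant lower bound is needed. Lemma B.2 provides it, since $\bar\Pi\big(\min(1,\operatorname{Tr}\nabla^2\mathcal L)\big)>0$. ∎
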